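# Limits of Compositional Planning Using Reward-Independent or Few-Valued Subgoals

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we ask how far *option-option model iteration* can be accelerated by giving it more subgoals. We consider MDPs with $n$ states, horizon $H$ and bounded rewards, and $m$ subgoals that may depend on the transitions but not on the rewards. In deterministic MDPs, polynomially many subgoals give logarithmically many iterations. We prove two worst-case lower bounds for stochastic MDPs. First, for any polynomial number of subgoals, any $\eta>0$ and large $H$, accuracy $H^{-4}$ requires $H^{1-\eta}$ iterations on a constant number of states. Second, accuracy of order $1/\log n$ requires $\Omega(\min\{H,n/\log m\})$ iterations. The second bound is tight, up to polylogarithmic factors, once $m$ exceeds a quasi-polynomial threshold. We also give explicit MDPs on which, at inverse-polynomial accuracy, analogous lower bounds hold for any number of two-valued subgoals, even if they depend on the rewards.

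## 1 Introduction

A macro-operator lets a planner cross many states in one backup. In a deterministic problem, two macro-operators of length $L$ can be joined into one of length $2L$, so a plan of length $H$ can be assembled in about $\log H$ rounds. This idea underlies divide-and-conquer methods for goal reaching (Jurgenson et al., 2020; Jeon & Lee, 2026).

Silver and Ciosek (2012) brought recursive composition to stochastic problems. Their algorithm, option-option model iteration (OOMI), keeps one option model for each subgoal and repeatedly rebuilds each model from the others. They proved convergence, and observed exponential savings in iterations on two benchmarks, with and without noise. Their subgoals award a large bonus for reaching a set of states.

However, these results do not say whether good subgoals can produce similar savings in every MDP. In this paper we show that the natural classes of subgoals cannot. Suppose that subgoals are designed from the transition structure, as bottlenecks and doorways are. Then polynomially many of them can leave OOMI almost as slow as value iteration at accuracy $H^{-4}$. Once there are quasi-polynomially many, the worst-case number of iterations at accuracy $O(1/\log n)$ is $\min\{H,n/\log m\}$, up to polylogarithmic factors. We also construct MDPs on which OOMI is slow even when every set of states is supplied as a target, with every possible bonus.

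Our approach is to count the *anchors* of a subgoal: the states where the subgoal comes within a given tolerance of being most optimistic relative to the optimal value function. On its anchors, a subgoal already approximates the optimal values up to a common constant. In our first example, $d$ anchors per subgoal give a speed-up of order at most $d$. In our second, they reduce the exponent of $H$ by only $O(d/\log n)$. Neither bound depends on how many subgoals cooperate.

Several related questions have been studied. First, Littman et al. (1995) showed that value iteration can need $\Omega(H\log H)$ iterations, using primitive actions only. Second, Mann et al. (2015) bounded the convergence rate with given options, and Jinnai et al. (2019) showed that choosing the best options is NP-hard. In both works the options stay fixed during planning. Third, Chua et al. (2021) gave a stochastic MDP in which goal-reaching skills are suboptimal, since the fastest way to a goal need not be the best way. Our examples exploit the same tension, but must also defeat every composition that the planner builds later. We know of no published lower bound for OOMI with general sets of subgoals.

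We borrow several tools. The lower bounds use potential-based shaping (Ng et al., 1999) and exponential random shifts (Miller et al., 2015). The upper bound places a grid of values on a few states, as Hauskrecht et al. (1998) did on the exits of a region. Chatterjee et al. (2025) similarly accelerate value iteration in Markov chains by guessing $O(\sqrt n)$ values. We select these states using random hubs (Ullman & Yannakakis, 1991) and a variant of Nivasch's (2004) stack algorithm for cycle detection.

## 2 Background

An MDP has a set $\mathcal S$ of $n\ge2$ states, a discount factor $\gamma$, and a *horizon* $H=1/(1-\gamma)\ge2$. Each action $a$ has a reward vector $R^a\in[-1,1]^n$ and a nonnegative discounted transition matrix $P^a$, whose rows sum to at most $\gamma$. The missing probability is the chance of *exiting*, through discounting or because the episode ends. The optimal value function is $V^*$.

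A *model* $\mathbf M$ has one *row* $\mathbf x=[r\mid p]$ for each start state. Here $r$ is the expected reward, and $p(y)$ is the probability of stopping in $y$ without exiting. A *subgoal* is any vector $G\in\mathbb R^n$. We write $\mathbf xG=r+pG$, and $\mathbf MG$ for the vector of these values. The overall goal is the constant vector $G^-=-2H$, which lies below the value of every policy. The *error* of a row $\mathbf x$ from state $s$ is $V^*(s)-\mathbf xG^-$.

OOMI is given a set of subgoals that includes $G^-$. Every initial model $\mathbf M_G^0$ has rows $[-2H\mid0]$. To form a row of $\mathbf M_G^{k+1}$, the algorithm applies an action or any current model $\mathbf M_{G'}^k$. At each resulting state, it either stops or continues with $\mathbf M_G^k$. It makes these choices to maximise the value under $G$. Hence

$$\mathbf M_G^{k+1}G=\max_{\mathbf O}\ \mathbf O\,U_G^k,\qquad U_G^k=\max\{G,\ \mathbf M_G^kG\},\tag{1}$$

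where maxima are componentwise and $\mathbf O$ ranges over actions and current models. This state-by-state form of termination is spelled out by Ciosek and Silver (2015, Equations 7 and 8). Our lower bounds also hold if one termination decision is made for the whole row.

The *iteration complexity* $T(n,H,m,\varepsilon)$ is the least $k$ with the following property. For every choice of transition matrices, there is a set of at most $m$ subgoals such that, for all rewards and all tie-breaking rules, every row of $\mathbf M_{G^-}^k$ has error at most $\varepsilon$. We assume $\varepsilon\le1$ and write $\Lambda=\log_2(nH/\varepsilon)$.

## 3 Planners and Subgoals

Informally, an option that is offered a cheap shortcut to its favourite state will rarely stop anywhere much worse. We now make this precise. Proofs of the lemmas and theorems are in the supplementary material after the references.

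### 3.1 Compositional Planners

A *compositional planner* builds rows in *generations*. Generation 0 consists of the rows $[-2H\mid0]$. A row of generation $k\ge1$ from state $s$ satisfies two conditions.

- **Composition.** Its *first part* is an action or a row of earlier generation. Wherever the first part ends, the row either stops or continues with a row of earlier generation.
- **Greediness.** It is labelled by a subgoal $G$, and its value under $G$ is at least $\max_a(R^a+P^aG)(s)$.

OOMI is a compositional planner with one generation per iteration. The definition also lets a planner keep old models, change its subgoals as it runs, and use infinitely many of them.

### 3.2 Anchors

Let $\Delta=V^*-G$. A state $y$ is an *anchor* of $G$ at *tolerance* $w>0$ if

$$\Delta(y)<\min_s\Delta(s)+w.$$

### 3.3 Shortcut MDPs

A *shortcut MDP* is specified by a nonnegative matrix $W$ with row sums $\gamma$, a *potential* $v\in[-\frac12,0]^n$, and a *toll* $\rho\in(0,\frac12]$. It has three kinds of action. *Walk* has transition matrix $W$. *Jump to $y$*, available for every $y$, reaches $y$ with discounted probability $\gamma$. *Quit* exits immediately. The rewards are

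$$R^a=v-P^av-\rho\,\mathbb 1[a\ne\text{walk}].\tag{2}$$

These lie in $[-1,1]$. The Bellman equation gives $V^*=v$, and walking is optimal. Apart from discounting, walking is the only stochastic action.

A row can be *executed* by recursively following its construction. An execution is *clean* until it jumps, quits, or invokes a row of generation 0.

**Lemma 1.** *In a shortcut MDP, rows built by a compositional planner have the following properties.*

*(i) The error of a row is at least $\rho\,(1-\Pr(\text{it exits while clean}))$.*

*(ii) A row labelled $G$ stops outside the anchors of $G$ at tolerance $w$ with probability at most $\rho/w$.*

The potential does not affect the transitions, so we can choose it to deprive subgoals of anchors.

**Lemma 2.** *(i) Number the states $1,\dots,n$ and let $v(i)=-i/(2n)$. A subgoal that takes at most $d$ distinct values has at most $d$ anchors at tolerance $1/(2n)$.*

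*(ii) Fix $m$ subgoals, a tolerance $w$ and an integer $d\ge1$ with $m(2w\ln 4n)^d\le\frac12$. For some potential $v$, each subgoal has at most $d$ anchors at tolerance $w$.*

## 4 Lower Bounds

We begin with a walk that mixes in one step, and then turn to a walk with many time scales. Finally we apply both examples to concrete classes of subgoals.

### 4.1 The Uniform Walk

The *uniform walk* has $W_{sy}=\gamma/n$ for all $s,y$.

**Theorem 1.** *Consider a compositional planner in a shortcut MDP with the uniform walk. If every subgoal has at most $d$ anchors at tolerance $4\rho$, then every row of generation*

$$k\le\min\Big\{\frac H4,\ \frac n{8d}\Big\}$$

*has error at least $\rho/2$.*

The walk needs about $n/d$ steps to find an anchor. A shorter option therefore has a substantial chance of failing to stop cleanly. Composing such options cannot improve the number of clean steps obtained per failure.

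### 4.2 The Multi-Scale Walk

Theorem 1 never gives more than $n$ iterations. Our second example gives a bound close to $H$, even when $H$ is much larger than $n$.

Let $\mathcal S=\{0,1\}^D$ and $\tau=H^{1/(D+1)}$. Each step of the *multi-scale walk* independently draws a *type* in $\{0,\dots,D+1\}$, with $\Pr(\text{type}\ge j)=\tau^{-j}$. Type 0 leaves the state unchanged, type $j\in\{1,\dots,D\}$ flips bit $j$, and type $D+1$ exits.

**Theorem 2.** *Consider a compositional planner in a shortcut MDP with the multi-scale walk. If every subgoal has at most $d$ anchors at tolerance $8H^2\rho$, then every row with error below $\rho/2$ has generation*

$$k\ \ge\ \frac{H^{\,1-\frac{2d+1}{D+1}}}{(10\ln eH)^D}.\tag{3}$$

When a bit flips, the option being executed cannot soon finish unless it has an anchor on the new side, or the flip is undone. Each anchor guards against only one of the $D$ bits. At the unguarded time scales, unfinished options accumulate, and the proof shows that these accumulations multiply across scales.

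### 4.3 Reward-Independent Subgoals

**Corollary 1.** *(i) If $\varepsilon\le1/(64\ln4n)$, then*

$$T(n,H,m,\varepsilon)>\min\Big\{\frac H4,\ \frac n{8\lceil\log_22m\rceil}\Big\}.$$

*(ii) If $n=2^D$, $H\ge128\ln4n$, and $m\le H^d$ for an integer $d\ge1$, then $T(n,H,m,H^{-4})$ is at least the right-hand side of (3).*

Both parts follow by setting $\rho=4\varepsilon$ and choosing $v$ by Lemma 2(ii). For (i), take $w=16\varepsilon$ and $d=\lceil\log_22m\rceil$, so that $2w\ln4n\le\frac12$. For (ii), take $w=32H^{-2}$, so that $2w\ln4n\le1/(2H)$.

Now fix $c,\eta>0$, and allow $m\le(nH/\varepsilon)^c$ subgoals at accuracy $\varepsilon=H^{-4}$. Take $d=\lceil6c\rceil$, and choose $D$ with $(2d+1)/(D+1)<\eta$. The number of states is then a constant, and OOMI needs at least $H^{1-\eta}$ iterations for all large $H$. Value iteration reaches the same accuracy in $O(H\log H)$ iterations.

### 4.4 Few-Valued Subgoals

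Lemma 2(i) gives explicit MDPs that are fixed before the subgoals are chosen.

**Corollary 2.** *Let $v(i)=-i/(2n)$. Allow a compositional planner any collection of subgoals, chosen with full knowledge of the MDP, each taking at most $d$ distinct values.*

*(i) For the uniform walk with $\rho=1/(8n)$, error below $1/(16n)$ requires more than $\min\{H/4,n/(8d)\}$ generations.*

*(ii) For the multi-scale walk with $\rho=1/(16nH^2)$, error below $1/(32nH^2)$ requires at least the number of generations in (3).*

The case $d=2$ includes every multiple of every indicator function, which is the form of subgoal used in the experiments of Silver and Ciosek.

These value errors can be turned into wrong decisions. Add a state with no incoming transitions and two actions. One moves to $s$ with reward 0, and the other exits with reward $\gamma v(s)-\rho/5$. While the error at $s$ is at least $\rho/2$, the greedy policy selects the second action and loses $\rho/5$.

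## 5 Matching the Trade-Off

We now show that Corollary 1(i) cannot be substantially strengthened when there are many subgoals. The *grid family* $\mathcal G(q,\delta)$ contains all subgoals that take values in $(-2H+\delta\mathbb Z)\cap[-2H,H]$ and equal $-2H$ outside a set of at most $q$ states. It includes $G^-$, and has at most $(n(3H/\delta+1))^q$ members.

**Theorem 3.** *There is an absolute constant $C$ such that, if $\log m\ge C\Lambda^2$, then*

$$T(n,H,m,\varepsilon)=O\Big(\min\Big\{H\Lambda,\ \Lambda^3+\frac{n\Lambda^4}{\log m}\Big\}\Big).$$

*This is achieved by a grid family that depends only on $n,H,m,\varepsilon$. In deterministic MDPs, $O(nH^2\Lambda/\varepsilon)$ two-valued subgoals achieve error $\varepsilon$ in $O(\log(H\Lambda))$ iterations.*

The deterministic statement is the familiar doubling argument, included for comparison. In a stochastic MDP, the optimal policy may circulate among a few states for a long time. OOMI can remove the loops through a state by squaring, provided that a subgoal assigns that state a suitable value. We show that remembering $O(\Lambda)$ states at a time is enough to compress a trajectory to nearly its number of distinct states. Table 1 summarises the results.

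| Transitions | Subgoals | Accuracy | Worst-case iterations |
|---|---|---|---|
| Deterministic | Polynomial grid family | $\varepsilon$ | $O(\log(H\Lambda))$ |
| Stochastic | Polynomially many, reward-independent | $H^{-4}$ | $\ge H^{1-\eta}$ |
| Stochastic | $m\ge2^{C\Lambda^2}$, reward-independent | $\le1/(64\ln4n)$ | $\tilde\Theta(1+\min\{H,n/\log m\})$ |
| Stochastic | Any number, two-valued | $<1/(16n)$ | $\Omega(\min\{H,n\})$ |
| Stochastic | Any number, two-valued | $<1/(32nH^2)$ | $\ge H^{1-\eta}$ |

*Table 1.* Summary of bounds. The $H^{1-\eta}$ bounds hold for a suitable constant $n$ and all large $H$. The notation $\tilde\Theta$ hides powers of $\Lambda$.

## 6 Conclusion

Composition gives logarithmic iteration counts in every deterministic MDP. A single stochastic action can remove almost all of this advantage, unless subgoals already contain many accurate optimal values. For reward-independent subgoals and small error, we have determined the trade-off between subgoals and iterations, up to polylogarithmic factors, above a quasi-polynomial threshold. That threshold cannot be made polynomial. We do not claim that the exponent in (3) is optimal.

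These are worst-case results, and are consistent with the savings observed on structured benchmarks. Our MDPs are also easy for methods that solve linear systems, such as policy iteration. Within compositional planning, the lower bounds leave room for subgoals that both depend on the rewards and take many values, such as subgoals built from the planner's current value estimates.

---

# Supplementary Material

## A Anchors

**Proof of Lemma 1.** For a row $[r\mid p]$ from $s$, define its *regret* $c=v(s)-r-pv$. By (2), walking has regret 0, while jumping and quitting have regret $\rho$. A row of generation 0 has regret $v(s)+2H>\rho$. Regrets add in expectation under composition, so $c\ge0$.

(i) The error equals $c+p(v-G^-)$. An execution that ceases to be clean contributes at least $\rho$ to the first term. An execution that stops contributes at least $\rho$ to the second. Every other execution exits while clean.

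(ii) Let $\Delta=v-G$ and $\mu=\min\{0,\min_y\Delta(y)\}$. Compare the row with jumping to a minimiser of $\Delta$ if $\mu<0$, and with quitting otherwise. Greediness gives $c+p\Delta\le\rho+\gamma\mu$. The total mass $|p|$ is at most $\gamma$, so

$$\sum_yp(y)(\Delta(y)-\mu)\le\rho+(\gamma-|p|)\mu\le\rho.$$

The factor $\Delta(y)-\mu$ is nonnegative, and is at least $w$ outside the anchors. ∎

**Proof of Lemma 2.** (i) If two states have the same subgoal value, their values of $\Delta$ differ by at least $1/(2n)$. They cannot both be anchors.

(ii) We use the exponential shift argument of Miller et al. (2015), and may assume $d<n$. Let the $\xi(s)$ be independent exponential variables with rate $2\ln4n$, and set $v=-\xi$. The probability that some $\xi(s)$ exceeds $\frac12$ is at most $\frac14$.

Fix $G$, and let $Y$ be the $(d+1)$th largest entry of $G+\xi$. If $G$ has more than $d$ anchors, then the $d$ largest entries are all below $Y+w$. Condition on the set of states holding these $d$ entries, and on $\xi$ at all other states. By memorylessness, the entry at each of the $d$ states is $\max\{Y,G(s)\}$ plus an independent exponential variable of the same rate. The event therefore has probability at most $(2w\ln4n)^d$. A union bound gives total failure probability at most $\frac34$. ∎

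## B Proof of Theorem 1

For a row, let $N$ be the expected number of walk steps taken while clean, and let $f$ be the probability of stopping while clean. We show by induction that, for $k\le n/(8d)$, all rows of generation at most $k$ satisfy

$$N\le2k(1-f).\tag{4}$$

In generation 0 we have $N=0$. Consider a row of generation $k+1\le n/(8d)$. If its first part is a jump or quit, then again $N=0$.

Otherwise, let $N_0$ be the expected number of clean steps in the first part, and let $q(y)$ be the probability that this part ends cleanly at $y$. Let $(N_y,f_y)$ describe the continuation from $y$, with $(N_y,f_y)=(0,1)$ if the row stops there. Each such pair satisfies (4), and $f=\sum_yq(y)f_y$. Hence

$$N=N_0+\sum_yq(y)N_y\le N_0+2k(|q|-f).$$

If the first part is an earlier row, then $N_0\le2k(1-|q|)$, so $N\le2k(1-f)$.

If the first part is a walk step, then $N\le1+2k(1-f)\le2k+1$. To stop cleanly at an anchor, some clean step must land on an anchor. This has probability at most $Nd/n\le\frac14$. By Lemma 1(ii), stopping elsewhere has probability at most $\frac14$. Thus $f\le\frac12$, so $1\le2(1-f)$ and $N\le2(k+1)(1-f)$. This proves (4).

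Each walk step exits with probability $1/H$. For $k\le\min\{H/4,n/(8d)\}$, the probability of a clean exit is therefore $N/H\le2k/H\le\frac12$. Lemma 1(i) completes the proof. ∎

## C Proof of Theorem 2

Fix a row of generation $k$ with error below $\rho/2$, so that $k\ge1$. Put $h=\ln eH$. We may assume $k\le H$ and $\tau\ge10h$, since otherwise (3) is immediate.

### C.1 The Trace

We execute the row using a stack of *frames*. The row itself opens a frame, as does every row of positive generation that is invoked as a first part. Continuations run in the existing frame. A frame has the anchors of the subgoal labelling the row that opened it, and it closes when that row stops. Each walk step is *owned* by the top frame.

The *trace* is the sequence of walk steps taken until the execution ends, ceases to be clean, or closes a frame outside its anchors. Let $N\le H$ be its expected length.

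At most $k$ frames open before the first step, between consecutive steps, or after the last step of the trace. By Lemma 1(ii), each frame closes outside its anchors with probability at most $1/(8H^2)$, conditional on the history when it opens. The trace is therefore ended in this way with probability at most $k(N+1)/(8H^2)\le\frac14$.

By Lemma 1(i), a clean exit has probability greater than $\frac12$. So the trace ends in an exit step with probability greater than $\frac14$. This probability equals $N/H$, and hence

$$N>H/4.\tag{5}$$

### C.2 Live Steps

A step $t'\le t$ is *live* at step $t$ if its owner is still on the stack when $t$ is taken. Every step is the first part of some row. Everything executed after that step, until its owner closes, belongs to this row's continuation and has smaller generation. The live steps thus come from rows of strictly decreasing generations, so at most $k$ steps are live at once.

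For $1\le j\le D+1$, cut the trace after every step of type at least $j$, and call the pieces *$j$-epochs*. Let $c_j(t)$ count the steps that are live at $t$ and lie in the same $j$-epoch as $t$. Then $1\le c_1(t)\le\dots\le c_{D+1}(t)\le k$. Writing $a_j(t)=c_j(t)/c_{j+1}(t)\le1$, we have

$$\sum_{j=1}^D\ln\frac1{a_j(t)}\le\ln k.\tag{6}$$

A step from state $s$ is *$j$-guarded* if its owner has an anchor $y\ne s$ for which the highest bit where $y$ and $s$ differ is bit $j$. Each step is guarded for at most $d$ values of $j$. If $N_j$ is the expected number of $j$-guarded steps in the trace, then

$$\sum_{j=1}^DN_j\le dN.\tag{7}$$

### C.3 One Time Scale

Fix $j\le D$ and a $(j+1)$-epoch. Call its steps of type $j$ *flips*. A flip is *lasting* if it is live at the last step of the epoch.

**Lemma 3.** *(i) The number of flips that are not lasting is at most twice the number of $j$-guarded flips.*

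*(ii) The sum of $a_j(t)$ over lasting flips is at most $h$.*

**Proof.** (i) Follow the execution from just before the first step of the epoch until just before its last step. The bits above $j$ are constant during this period. Call an anchor *local* if it agrees with these bits.

Call a frame *short* if it closes during the period. Short frames form a top segment of the stack. Each has a local anchor, namely the state where it closes. If all local anchors of a short frame have the same $j$th bit, *mark* the frame with that bit.

List the marks on the stack from bottom to top, and append the current value of bit $j$. Let $\Phi$ count the adjacent unequal pairs in this list. It changes as follows.

- Opening a frame inserts at most one symbol, which cannot decrease $\Phi$.
- Closing a frame leaves $\Phi$ unchanged, because its mark, if any, equals the current bit.
- A step of type below $j$ leaves $\Phi$ unchanged. So does a lasting flip, because no short frame is then on the stack.
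- Any other flip changes $\Phi$ by at least $-1$. If it is not $j$-guarded, its owner is marked with the old bit, so $\Phi$ increases by 1.

Initially $\Phi\ge0$. At the end there are no short frames, so $\Phi=0$. Among the flips that are not lasting, the unguarded ones are therefore no more numerous than the guarded ones.

(ii) Let $t_1<t_2<\dots$ be the lasting flips. They lie in different $j$-epochs. A step that is live at $t_i$ is owned by a frame at or below the owner of $t_i$, so it stays live throughout the rest of the $(j+1)$-epoch. With $S_i=c_j(t_1)+\dots+c_j(t_i)$ and $S_0=0$, this gives $S_i\le c_{j+1}(t_i)\le k$. Hence

$$\sum_ia_j(t_i)\le\sum_i\frac{S_i-S_{i-1}}{S_i}\le\sum_{u=1}^k\frac1u\le h.\qquad∎$$

### C.4 Combining the Time Scales

Let $\theta_j=\tau^{-j}(1-1/\tau)$ be the probability of type $j$. Whether the trace has a $t$th step, whether that step is $j$-guarded, and the value of $a_j(t)$ are all determined before its type is drawn. Restricting a sum of such quantities to steps of type $j$ therefore multiplies its expectation by $\theta_j$.

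By Lemma 3(i), the expected number of lasting flips of type $j$ in the trace is at least $\theta_j(N-2N_j)$. By (5), the expected number of $(j+1)$-epochs is at most

$$1+N\tau^{-j-1}\le5N\tau^{-j-1}\le10\,\theta_jN/\tau.$$

Set $A=\tau/(10h)\ge1$. For every $a>0$ we have $\ln(1/a)\ge\ln(eA)-Aa$. Apply this to the lasting flips, and apply $\ln(1/a_j(t))\ge0$ to the other flips. Lemma 3(ii) gives

$$\theta_j\,\mathbb E\sum_t\ln\frac1{a_j(t)}\ \ge\ \theta_j(N-2N_j)\ln(eA)-Ah\cdot\frac{10\,\theta_jN}{\tau}.$$

The last term equals $\theta_jN$. Divide by $\theta_jN$, sum over $j$, and use (6) and (7) to obtain

$$\ln k\ge(D-2d)\ln(eA)-D.$$

Thus $k\ge\tau^{D-2d}(10h)^{-D}(10h/e)^{2d}\ge\tau^{D-2d}(10h)^{-D}$, which is (3). ∎

## D Proof of Theorem 3

Run OOMI with $\mathcal G=\mathcal G(q,\delta)$. All entries of $U_G^k$ lie in $[-2H,H]$. Models are monotone maps, so (1) gives $\mathbf M_G^{k+1}G\ge\mathbf M_G^kG$. In particular, $\mathbf M_{G^-}^kG^-=U_{G^-}^k$. Equation (1) also gives

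$$U_G^{k+1}\ge\max\{U_G^k,\ R^a+P^aU_G^k\}\quad\text{for every action }a,\tag{8}$$

$$U_G^{k+1}\ge U_{G'}^k\quad\text{for every }G'\in\mathcal G\text{ with }G'\le U_G^k.\tag{9}$$

For (9), note that $U_G^{k+1}\ge U_G^k\ge G'$ and $U_G^{k+1}\ge\mathbf M_{G'}^kU_G^k\ge\mathbf M_{G'}^kG'$.

By (8), the error after $k$ iterations is at most $3H\gamma^k$. This proves the $O(H\Lambda)$ bound.

### D.1 Scripts

Fix a deterministic optimal policy. A *script* follows this policy from a given state, and may use private randomness. It ends by exiting, *stopping* or *aborting*. Scripts are used only in the analysis.

Let $\ell$ be the number of steps taken, so that $\mathbb E\ell\le H$. The *loss* under $G$ is 0 on exiting, $V^*(y)-G(y)$ on stopping at $y$, and $3H$ on aborting. A script from $s$ is *$k$-ready* if

$$V^*(s)-U_G^k(s)\le\mathbb E[\text{loss under }G+k\delta\ell]\quad\text{for all }G\in\mathcal G.\tag{10}$$

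Stopping at once and aborting at once are 0-ready. Readiness is preserved by increasing $k$ and by taking mixtures. A script is *narrow* if it can stop in at most $q$ different states, and never stops before taking a step.

**Lemma 4.** *(i) One step, followed by $k$-ready scripts, is $(k+1)$-ready.*

*(ii) A narrow $k$-ready script, followed wherever it stops by $k$-ready scripts, is $(k+1)$-ready.*

*(iii) Let $Z\subseteq K\subseteq\mathcal S$ with $|K|\le q$. Suppose each state of $Z$ has a narrow $k$-ready script that stops only in $K$. Start in $Z$, and run these scripts in succession while they stop in $Z$. Abort if still in $Z$ after $2^j$ rounds. The resulting script is $(k+j+1)$-ready and stops only in $K\setminus Z$.*

**Proof.** (i) Apply (8) to the optimal action, and use the Bellman equation for $V^*$.

(ii) Fix $G$. Let $G'$ equal $U_G^k$ rounded down to the grid at the states where the first script can stop, and $-2H$ elsewhere. Then $G'\in\mathcal G$ and $G'\le U_G^k$. By (9), $V^*(s)-U_G^{k+1}(s)\le V^*(s)-U_{G'}^k(s)$. Bound the right-hand side by (10) for the first script. Its loss on stopping at $y$ is at most $\delta+V^*(y)-U_G^k(y)$, which we bound by (10) for the continuation. The extra $\delta$ is at most $\delta\ell$, because a step has been taken.

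(iii) By (ii) and induction on $i$, running for at most $2^i$ rounds and then stopping is $(k+i)$-ready. One more application of (ii) adds the final abort. ∎

From now on, let $j$ be the least integer with $2^j\ge H\ln(12H/\varepsilon)$. The policy survives $2^j$ steps with probability at most $\varepsilon/(12H)$.

In a deterministic MDP, the script that takes $2^i$ steps and stops is narrow for $q=1$. It is $(i+1)$-ready by Lemma 4. Taking $2^j$ steps and then aborting is therefore $(j+2)$-ready. With $\delta=\varepsilon/(2(j+2)H)$, inequality (10) bounds the error by $\varepsilon$. This proves the deterministic statement.

### D.2 Removing Loops

Fix a start state $s$ and an integer $1\le z\le n$. Let the set $Z$ of *hubs* consist of $s$ and $z$ independent uniformly random states. Let $\lambda$ and $b$ be positive integers, chosen below, and set $q=\lambda+z+1$.

We define a script $\textsf{Visit}(x,K,\sigma,i)$ from a state $x\notin K\cup Z$. Here $K$ is a set of remembered states, $\sigma$ is an ordering of $\mathcal S$, and $i$ is a depth budget.

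1. Let $K'=\{x\}\cup\{y\in K:y\text{ precedes }x\text{ in }\sigma\}$. Abort if $i=0$ or $|K'|>\lambda$.
2. Perform a *round*. Form $\sigma'$ from $\sigma$ by uniformly permuting the states after $x$. Take one step, to $x'$. If $x'\notin K'\cup Z$, run $\textsf{Visit}(x',K',\sigma',i-1)$.
3. If the round ends at a state other than $x$, stop. Otherwise perform another round, or abort if $2^j$ rounds have been completed.

By induction on $i$, this script is $i(j+2)$-ready and stops only in $(K'\setminus\{x\})\cup Z\subseteq K\cup Z$. Indeed, a round stops only in $K'\cup Z$, which has at most $q$ states. It is $((i-1)(j+2)+1)$-ready by Lemma 4(i), so Lemma 4(iii) applies.

A *leg* starts at a hub and takes one step, to $x$. If $x\notin Z$, it then runs $\textsf{Visit}(x,\emptyset,\sigma,b)$ with a fresh uniform ordering $\sigma$. A leg stops only in $Z$. The *full script* runs legs in succession from $s$, and aborts after $2^j$ of them. It never stops, and by Lemma 4 it is $k$-ready for

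$$k=(b+1)(j+2).$$

It remains to show that it rarely aborts.

Let $u$ be a fixed word of non-hub states. Feed its letters to a leg as successive states, with all aborts disabled. After the last letter is processed, let $L(u)$ be the number of active calls to $\textsf{Visit}$, and let $Q(u)$ be the size of $K'$ in the innermost call. Both are zero for the empty word.

**Lemma 5.** *If $u$ has $r$ distinct letters, $0<\theta<1$ and $\theta r<1$, then*

$$\mathbb E\,2^{Q(u)}=r+1,\qquad\mathbb E\,(1-\theta)^{-L(u)}\le\frac1{1-\theta r}.$$

**Proof.** We use induction on $r$; the case $r=0$ is clear. Only the relative order of the letters of $u$ affects the process. Let $x$ be the letter of $u$ that comes first in the initial ordering. It is uniform among the $r$ letters, and precedes all the others in every later ordering.

Let $u_1$ be the part of $u$ before the first $x$, and $u_2$ the part after the last $x$. Given $x$, the initial order of the letters of $u_1$ is uniform. The first $x$ opens a call with $K'=\{x\}$, on top of $L(u_1)$ active calls. Every call nested within it remembers $x$. So this call remains active, and each later $x$ returns control to it.

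After the last $x$, a new round reshuffles all the other letters. The word $u_2$ is then processed as in a fresh leg, with $x$ added to every remembered set. Hence

$$L(u)=L(u_1)+1+L(u_2),\qquad Q(u)=1+Q(u_2),$$

where, given $x$, the processes on $u_1$ and $u_2$ are independent and have the laws of fresh legs.

Let $I$ and $J$ count the distinct letters of $u_1$ and $u_2$. Each is uniform on $\{0,\dots,r-1\}$. Thus $\mathbb E\,2^{Q(u)}=2\,\mathbb E(J+1)=r+1$.

Put $g(i)=1/(1-\theta i)$. For $i<r$ we have $g(i)/(1-\theta)\le g(i+1)$ and $g(i)g(i+1)=(g(i+1)-g(i))/\theta$. By induction and Cauchy–Schwarz,

$$\mathbb E\,(1-\theta)^{-L(u)}\le\frac{\mathbb E[g(I)g(J)]}{1-\theta}\le\frac1r\sum_{i=0}^{r-1}\frac{g(i)^2}{1-\theta}\le\frac{g(r)-1}{\theta r}=g(r).\qquad∎$$

### D.3 Choosing the Parameters

Set

$$\lambda=\Big\lceil\log_2\frac{12H(n+4)2^j}{\varepsilon}\Big\rceil,\qquad r=\Big\lceil\frac{n\lambda}z\Big\rceil,\qquad b=2r\lambda,\qquad\delta=\frac\varepsilon{2kH}.$$

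The trajectory of the optimal policy is independent of the hubs and the orderings. For a time $t\le2^j$ before exit, let $u$ be the word of states visited since the most recent hub.

Condition on the trajectory. If $u$ has more than $r$ distinct letters, then the $r$ most recently visited distinct states avoid all $z$ random hubs. This has probability at most $e^{-rz/n}\le e^{-\lambda}$.

Otherwise, condition also on the hubs. Lemma 5 with $\theta=1/(2r)$ and Markov's inequality give

$$\Pr(L(u)>b)\le2e^{-\lambda},\qquad\Pr(Q(u)>\lambda)\le(n+1)2^{-\lambda}.$$

The full script can abort only if one of these three events occurs at some $t\le2^j$, or if the trajectory survives $2^j$ steps. Therefore

$$\Pr(\text{abort})\le2^j(n+4)2^{-\lambda}+\frac\varepsilon{12H}\le\frac\varepsilon{6H}.$$

By (10), the error at $s$ after $k$ iterations is at most $3H\cdot\varepsilon/(6H)+k\delta H=\varepsilon$. The parameters do not depend on $s$, so this holds at every state.

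Finally, $j$ and $\lambda$ are $O(\Lambda)$. Hence $k=O(n\Lambda^3/z)$ and $\log|\mathcal G|=O((z+\Lambda)\Lambda)$. Choose $z=\min\{n,\lfloor c\log m/\Lambda\rfloor\}$ for a sufficiently small absolute constant $c$. If $\log m\ge C\Lambda^2$ with $C$ sufficiently large, then $z\ge1$, $|\mathcal G|\le m$, and $k=O(\Lambda^3+n\Lambda^4/\log m)$. ∎
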